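\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

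\title{An elementary analysis of the generalized gradients\\ in deep learning via directional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial neural networks (ANNs) are usually trained by applying the chain rule formally, even if the activation function has kinks, as the rectified linear unit (ReLU) does. Dereich, Do, Jentzen, and Weber characterized the resulting generalized gradient through smooth approximations of the activation function. They showed that it is a limiting Fr\'echet subgradient of the objective function and that it is the true gradient on open sets where the objective function is continuously differentiable. In this work we give a short and self-contained proof of their theorem. The main observation is that, at every parameter vector, the generalized gradient gives the correct one-sided derivative of the objective function in a whole ball of directions. This removes weak derivatives, Rademacher's theorem, and all measure theory on the parameter space from the argument. It also shows that the generalized gradient is the true gradient at every single point of differentiability.
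\end{abstract}

\tableofcontents

\section{Introduction}

Gradient based training of artificial neural networks (ANNs) is routinely applied to objective functions which are not differentiable. The standard example comes from the rectified linear unit (ReLU) activation $\R\ni u\mapsto\max\{u,0\}\in\R$. Software libraries assign a value to its derivative at the origin and then proceed as if the chain rule were valid. It is natural to ask what the resulting vector, the generalized gradient, has to do with the objective function.

For deep fully-connected feedforward ANNs and general data distributions this question was answered by Dereich, Do, Jentzen, and Weber in \cite[Theorems~1.1 and~3.14]{DDJW}. The purpose of this work is to give a simpler proof of their result. The general statement is Theorem~\ref{thm:general} in Section~\ref{sec:regularity}. In this introduction we present the special case of compactly supported data and a locally bounded generalized derivative.

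Throughout, $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm, and functions from $\R$ to $\R$ act on vectors componentwise.

\begin{theorem}\label{thm:intro}
Let $d,L,\ell_0,\dots,\ell_L\in\N$ satisfy $d=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, read every $\theta\in\R^d$ as the list $(\fw^{1,\theta},\fb^{1,\theta},\dots,\fw^{L,\theta},\fb^{L,\theta})$ of matrices $\fw^{k,\theta}\in\R^{\ell_k\times\ell_{k-1}}$ (stored row by row) and vectors $\fb^{k,\theta}\in\R^{\ell_k}$, and for $A\in C(\R,\R)$, $\theta\in\R^d$, $x\in\R^{\ell_0}$, $k\in\{1,\dots,L-1\}$ let
\begin{equation}\label{eq:N}
\cN_A^{1,\theta}(x)=\fw^{1,\theta}x+\fb^{1,\theta}
\qquad\text{and}\qquad
\cN_A^{k+1,\theta}(x)=\fw^{k+1,\theta}A\bigl(\cN_A^{k,\theta}(x)\bigr)+\fb^{k+1,\theta}.
\end{equation}
Let $\mu$ be a compactly supported finite Borel measure on $\R^{\ell_0}\times\R^{\ell_L}$, let $H\in C^1(\R^{\ell_L}\times\R^{\ell_L}\times\R^d,\R)$, and for $A\in C(\R,\R)$, $\theta\in\R^d$ let
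\begin{equation}\label{eq:L}
\cL_A(\theta)=\int H\bigl(\cN_A^{L,\theta}(x),y,\theta\bigr)\,\mu(\mathrm dx,\mathrm dy).
\end{equation}
Let $S\subseteq\R$ be finite, let $\sA\in C(\R,\R)$ be continuously differentiable on $\R\setminus S$, let $\fa\colon\R\to\R$ be locally bounded and equal to $\sA'$ on $\R\setminus S$, and let $z\in\{-1,1\}$ satisfy
\begin{equation}\label{eq:side}
\forall\,s\in S\colon\quad\lim_{h\searrow0}\fa(s+zh)=\fa(s).
\end{equation}
Then
\begin{enumerate}
\item for every $A\in C^1(\R,\R)$ the function $\cL_A$ is continuously differentiable,
\item there is exactly one $\cG\colon\R^d\to\R^d$ such that $\nabla\cL_{A_n}\to\cG$ pointwise for every sequence $(A_n)_{n\in\N}$ in $C^1(\R,\R)$ which satisfies
\begin{equation}\label{eq:eventually}
\forall\,u\in\R\colon\exists\,m\in\N\colon\forall\,n\ge m\colon\quad A_n(u)=\sA(u)\quad\text{and}\quad A_n'(u)=\fa(u)
\end{equation}
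as well as
\begin{equation}\label{eq:bounded}
\forall\,m\in\N\colon\quad\sup_{n\in\N}\,\sup_{|u|\le m}\bigl(|A_n(u)|+|A_n'(u)|\bigr)<\infty,
\end{equation}
\item for every $\theta\in\R^d$ the vector $\cG(\theta)$ is a limiting Fr\'echet subgradient of $\cL_\sA$ at $\theta$ (cf.\ Definition~\ref{def:subgradient}), and
\item for every $\theta\in\R^d$ at which $\cL_\sA$ is differentiable it holds that $\cG(\theta)=(\nabla\cL_\sA)(\theta)$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:intro} the numbers $\ell_0,\dots,\ell_L$ are the widths of the layers, $\theta$ collects the weights and biases, and $\cN^{k,\theta}_A(x)$ is the vector of pre-activations in layer $k$. The measure $\mu$ describes the data, $H$ is the loss function, and $\cL_\sA$ is the objective function. The function $\fa$ stands in for the derivative of the activation function $\sA$, and \eqref{eq:side} says that its values at the kinks are all taken from the same side. For the ReLU one may take $S=\{0\}$, $\fa=\mathbf 1_{(0,\infty)}$, and $z=-1$.

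The statement differs from the one in \cite{DDJW} in two respects. First, item~(iv) is stronger, since in \cite{DDJW} the function $\cL_\sA$ has to be continuously differentiable near $\theta$. Second, we have made the local boundedness of $\fa$ explicit. It is used in \cite{DDJW} as well, and without it the uniqueness in item~(ii) is false (see Remark~\ref{rem:bounded}).

The idea behind our proof of items~(iii) and~(iv) is as follows. Choose a direction $v$ which moves all biases to the side $z$, and which does so much faster in each layer than in the preceding one. Along $\theta+tv$ every pre-activation then starts to move to the side $z$, where $\fa$ is a genuine one-sided derivative of $\sA$. So the formal chain rule is correct in this direction, that is,
\begin{equation}\label{eq:idea}
\cL_\sA(\theta+tv)=\cL_\sA(\theta)+t\langle\cG(\theta),v\rangle+o(t)\qquad\text{as }t\searrow0.
\end{equation}
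The same is true for all $v$ in a ball. Since a ball spans $\R^d$, item~(iv) follows at once. Item~(iii) follows by minimizing the rescaled error in \eqref{eq:idea}, plus a quadratic penalty, over the ball.

\subsection{Literature review}\label{subsec:literature}

The description of generalized gradients by smooth approximations was developed for the ReLU in, for example, \cite{CJRR,HJPRS}, and in the present form in \cite{DDJW}. Our proof of items~(i) and~(ii) is a condensed version of the argument in \cite[Section~2]{DDJW}. The cutoff construction and the observation that the approximating networks are eventually constant in $n$ come from there. The saving in this part is due to working with the recursion for the Jacobians, which makes the explicit sums over paths through the network unnecessary.

The proof of items~(iii) and~(iv) in \cite[Section~3]{DDJW} extends an argument of Jentzen and Riekert \cite[Section~3]{JR}, and it is the only earlier proof in this generality that we know of. It shows that $\cG$ is a weak gradient of $\cL_\sA$, deduces that $\cG=\nabla\cL_\sA$ almost everywhere from Rademacher's theorem and the fundamental lemma of the calculus of variations, constructs open sets of parameters on which all pre-activations are shifted to one side, and proves that $\cG$ is continuous along sequences in these sets. The subgradient property is obtained in this way, and the agreement with the gradient is derived from it. From \cite{JR,DDJW} we keep the idea of bias shifts which grow geometrically with the layer. We apply it to the linearized network, and \eqref{eq:idea} then makes the other steps unnecessary. The twelve auxiliary results of \cite[Section~3]{DDJW} are thereby replaced by three short ones, which need only elementary calculus, compactness, and dominated convergence.

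For finitely many data points there are closely related results on automatic differentiation. Lee, Park, and Aiken \cite{LPA} consider networks with biases and piecewise analytic activations at a single input. They prove that automatic differentiation returns the derivative wherever it exists and, for consistent choices at the kinks, a limit of derivatives elsewhere. Item~(iv) is a counterpart of their first result for general data distributions. Clarke subgradients for finite batches are obtained by Park, Chun, and Lee \cite{PCL} and by Baumg\"artner and Bethke \cite{BB}; see also \cite[Section~4.4]{JR2} for a related argument for the ReLU.

For a piecewise smooth function it is known that a piece which is active on a cone with non-empty interior yields a limiting gradient; see Khan and Barton \cite{KB} and Griewank \cite{Griewank}, and compare the lexicographic derivatives of Nesterov \cite{Nesterov}. Our use of \eqref{eq:idea} is in the same spirit. The integral \eqref{eq:L}, however, need not consist of finitely many smooth pieces. We therefore conclude by quadratic penalization, a standard device of variational analysis (cf., for example, \cite{RW}). None of the results cited in this subsection is used in the proofs below.

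\subsection{Structure of this article}

In Section~\ref{sec:gradients} we fix the general framework and show that the gradients of the approximating objective functions converge to the output of the formal chain rule. In Section~\ref{sec:regularity} we establish \eqref{eq:idea}, deduce Theorem~\ref{thm:general}, and compare its hypotheses with those in \cite{DDJW}.

\section{Generalized gradients as limits of gradients}\label{sec:gradients}

The main result of this section is Proposition~\ref{prop:limit}, which contains items~(i) and~(ii) of Theorem~\ref{thm:intro} and corresponds to \cite[Theorem~2.15]{DDJW}. Condition \eqref{eq:side} plays no role in this section.

\subsection{Mathematical framework for deep ANNs}

\begin{setting}\label{setting}
Let $d,L,\ell_0,\dots,\ell_L$, $\fw^{k,\theta}$, $\fb^{k,\theta}$, and $\cN^{k,\theta}_A$ be as in Theorem~\ref{thm:intro}. Let $\mu$ be a finite Borel measure on $\R^{\ell_0}\times\R^{\ell_L}$ for which $X=\{x\colon(\exists\,y\colon(x,y)\in\supp\mu)\}$ is bounded. Let $H=H(u,y,\theta)\in C^1(\R^{\ell_L}\times\R^{\ell_L}\times\R^d,\R)$, assume for all $A\in C(\R,\R)$, $\theta\in\R^d$ that
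\[
F_A(\theta,x,y)=H\bigl(\cN^{L,\theta}_A(x),y,\theta\bigr)
\]
is $\mu$-integrable in $(x,y)$, and let $\cL_A(\theta)$ be its integral. For every $r>0$ let $\Phi_r$ be a $\mu$-integrable function such that for all $(x,y)\in\supp\mu$ and all $u,\theta$ with $\|u\|,\|\theta\|\le r$ it holds that
\begin{equation}\label{eq:growth}
\|\nabla_uH(u,y,\theta)\|+\|\nabla_\theta H(u,y,\theta)\|\le\Phi_r(x,y).
\end{equation}
Let $S\subseteq\R$ be finite, let $\sA\in C(\R,\R)$ be continuously differentiable on $\R\setminus S$, and let $\fa\colon\R\to\R$ be equal to $\sA'$ on $\R\setminus S$. Let $\kappa\in\{0,1\}$, assume in the case $\kappa=0$ that $\supp\mu$ is finite, and assume in the case $\kappa=1$ that $\fa$ is locally bounded. Call a sequence $(A_n)_{n\in\N}$ in $C^1(\R,\R)$ \emph{admissible} if it satisfies \eqref{eq:eventually} and, in the case $\kappa=1$, also \eqref{eq:bounded}.
\end{setting}

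The next definition records what one obtains by differentiating \eqref{eq:N} with respect to $\theta$ in the direction $v$ and writing $\alpha$ in place of $A'$.

\begin{definition}[Formal chain rule]\label{def:formal}
Assume Setting~\ref{setting}, let $A\in C(\R,\R)$, and let $\alpha\colon\R\to\R$ be Borel measurable. For $\theta\in\R^d$, $x\in\R^{\ell_0}$ we write $N^k=\cN^{k,\theta}_A(x)$ and define linear maps $J^k=J^{k,\theta}_{A,\alpha}(x)\colon\R^d\to\R^{\ell_k}$, $k\in\{1,\dots,L\}$, by
\begin{equation}\label{eq:J}
\begin{split}
J^1v&=\fw^{1,v}x+\fb^{1,v},\\
J^{k+1}v&=\fw^{k+1,v}A(N^k)+\fw^{k+1,\theta}\diag\bigl(\alpha(N^k)\bigr)J^kv+\fb^{k+1,v}.
\end{split}
\end{equation}
For $y\in\R^{\ell_L}$ we set
\begin{equation}\label{eq:g}
g_{A,\alpha}(\theta,x,y)=(J^L)^{\top}(\nabla_uH)(N^L,y,\theta)+(\nabla_\theta H)(N^L,y,\theta).
\end{equation}
\end{definition}

Note that $\fa$ is Borel measurable, because it is continuous outside a finite set.

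\subsection{Existence of admissible approximations of the activation function}

\begin{lemma}\label{lem:existence}
Assume Setting~\ref{setting}. Then there exists an admissible sequence.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:existence}]
Choose $\delta>0$ such that the intervals $[s-\delta,s+\delta]$, $s\in S$, are disjoint, and choose $\chi\in C^1(\R,[0,1])$ equal to $1$ near $0$ and equal to $0$ outside $(-\delta,\delta)$. Let
\[
\rho_s(u)=\sA(u)-\sA(s)-\fa(s)(u-s)
\qquad\text{and}\qquad
A_n(u)=\sA(u)-\sum_{s\in S}\chi\bigl(n(u-s)\bigr)\rho_s(u).
\]
The function $A_n$ is continuously differentiable on $\R\setminus S$, and near $s\in S$ it equals $\sA(s)+\fa(s)(u-s)$. Hence $A_n\in C^1(\R,\R)$, and $(A_n,A_n')=(\sA,\fa)$ holds on $S$ and at all points whose distance from $S$ exceeds $\delta/n$. This proves \eqref{eq:eventually}.

If $\kappa=1$, let $M$ be a bound for $|\fa|$ on the above intervals. For $s\in S$ and $0<|u-s|\le\delta/n$ we have $|\rho_s'(u)|\le2M$ and, by the mean value theorem, $|\rho_s(u)|\le2M\delta/n$. Therefore $|A_n-\sA|\le2M\delta$ and $|A_n'-\fa|\le2M(1+\delta\sup|\chi'|)$ on all of $\R$. This proves \eqref{eq:bounded}.
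\end{proof}

\subsection{Representation of the generalized gradients}

\begin{lemma}\label{lem:bounds}
Assume Setting~\ref{setting}, let $r>0$, and let $\mathcal P$ be a set of pairs $(A,\alpha)$ as in Definition~\ref{def:formal} such that $|A|+|\alpha|$ is bounded on every bounded interval, uniformly over $\mathcal P$. Then there exists $R\ge\max\{1,r\}$ such that for all $(A,\alpha)\in\mathcal P$, $\|\theta\|\le r$, $(x,y)\in\supp\mu$, $k\in\{1,\dots,L\}$ it holds that
\[
\|\cN^{k,\theta}_A(x)\|\le R,\qquad\|J^{k,\theta}_{A,\alpha}(x)\|\le R,\qquad\text{and}\qquad\|g_{A,\alpha}(\theta,x,y)\|\le R\,\Phi_R(x,y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Since $X$ is bounded, $N^1$ and $J^1$ are uniformly bounded. If $N^k$ and $J^k$ are uniformly bounded, then so are $A(N^k)$ and $\alpha(N^k)$, and by \eqref{eq:N} and \eqref{eq:J} so are $N^{k+1}$ and $J^{k+1}$. Induction gives the first two bounds. The third one follows from them, \eqref{eq:growth}, and \eqref{eq:g}.
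\end{proof}

\begin{prop}\label{prop:limit}
Assume Setting~\ref{setting}. Then
\begin{enumerate}
\item for every $A\in C^1(\R,\R)$ it holds that $\cL_A\in C^1(\R^d,\R)$ and $(\nabla\cL_A)(\theta)=\int g_{A,A'}(\theta,\cdot)\,\mathrm d\mu$, and
\item the formula
\begin{equation}\label{eq:G}
\cG(\theta)=\int g_{\sA,\fa}(\theta,x,y)\,\mu(\mathrm dx,\mathrm dy)
\end{equation}
defines the unique function $\cG\colon\R^d\to\R^d$ such that $\nabla\cL_{A_n}\to\cG$ pointwise for every admissible sequence $(A_n)_{n\in\N}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
For $A\in C^1(\R,\R)$ the chain rule shows that $F_A$ is continuously differentiable with $\nabla_\theta F_A=g_{A,A'}$. By Lemma~\ref{lem:bounds} this gradient has an integrable majorant, locally uniformly in $\theta$. By dominated convergence we may thus differentiate under the integral, and the result is continuous in $\theta$. This proves item~(i).

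Next let $(A_n)_{n\in\N}$ be admissible and fix $\theta$ and $x$. We claim that for every $k$ and all sufficiently large $n$ it holds that
\[
\cN^{k,\theta}_{A_n}(x)=\cN^{k,\theta}_\sA(x)\qquad\text{and}\qquad J^{k,\theta}_{A_n,A_n'}(x)=J^{k,\theta}_{\sA,\fa}(x).
\]
For $k=1$ the activation function does not appear. If the claim holds for some $k<L$, then for large $n$ the next step in \eqref{eq:N} and \eqref{eq:J} evaluates $A_n$ and $A_n'$ only at the $\ell_k$ components of $\cN^{k,\theta}_\sA(x)$. These do not depend on $n$, so \eqref{eq:eventually} gives the claim for $k+1$.

It follows that $g_{A_n,A_n'}\to g_{\sA,\fa}$ pointwise. If $\kappa=0$, integrals with respect to $\mu$ are finite sums. If $\kappa=1$, then \eqref{eq:bounded} and Lemma~\ref{lem:bounds} provide an integrable majorant. In both cases the integral \eqref{eq:G} exists and, by item~(i), it is the limit of $(\nabla\cL_{A_n})(\theta)$. Uniqueness follows from Lemma~\ref{lem:existence}.
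\end{proof}

\section{Regularity analysis via directional derivatives}\label{sec:regularity}

In this section we relate the function $\cG$ in \eqref{eq:G} to the objective function $\cL_\sA$. The approximations $A_n$ are no longer needed. Lemma~\ref{lem:ball} provides a ball of directions, Proposition~\ref{prop:directional} differentiates $\cL_\sA$ in these directions, and Lemma~\ref{lem:penalty} draws the conclusions which we collect in Theorem~\ref{thm:general}.

\subsection{Directions which move all pre-activations to the same side}

The next result is a linearized version of the bias shift in \cite[Section~3]{JR} and \cite[Lemma~3.8]{DDJW}.

\begin{lemma}\label{lem:ball}
Assume Setting~\ref{setting} and let $\theta\in\R^d$, $z\in\{-1,1\}$. Then there exists a closed ball $B\subseteq\R^d$ of positive radius such that for all $v\in B$, $x\in X$, $k\in\{1,\dots,L\}$, $i\in\{1,\dots,\ell_k\}$ it holds that
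\begin{equation}\label{eq:sign}
z\bigl(J^{k,\theta}_{\sA,\fa}(x)v\bigr)_i>0.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Write $J^k=J^{k,\theta}_{\sA,\fa}(x)$. There is $C\ge1$ such that $|(J^kv)_i|\le C\max_j|v_j|$ for all $v\in\R^d$, $x\in X$, and all $k,i$. Indeed, if $\kappa=0$ then $X$ is finite, and if $\kappa=1$ then Lemma~\ref{lem:bounds} applies to the pair $(\sA,\fa)$.

Let $e_j\in\R^d$ have the entry $1$ at the biases of layer $j$ and the entry $0$ elsewhere. By \eqref{eq:J} we have $J^ke_j=0$ for $j>k$ and $J^ke_k=(1,\dots,1)$. Let $B$ be the closed ball of radius $1/2$ around $c=z\sum_{j=1}^L(2C)^je_j$. For $v\in B$ we estimate the contributions of the summand $j=k$, of the summands $j<k$, and of $v-c$ separately and obtain
\[
z(J^kv)_i\ge(2C)^k-C(2C)^{k-1}-\tfrac C2\ge\tfrac C2>0.\qedhere
\]
\end{proof}

\subsection{Directional differentiability of the objective function}

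\begin{prop}\label{prop:directional}
Assume Setting~\ref{setting}, let $z\in\{-1,1\}$ satisfy \eqref{eq:side}, let $\theta\in\R^d$, let $B$ be as in Lemma~\ref{lem:ball}, and let $\cG$ be given by \eqref{eq:G}. Then $\cL_\sA$ is continuous, and for all sequences $0<t_n\to0$ and $B\ni v_n\to v$ it holds that
\begin{equation}\label{eq:directional}
\lim_{n\to\infty}\frac{\cL_\sA(\theta+t_nv_n)-\cL_\sA(\theta)}{t_n}=\langle\cG(\theta),v\rangle.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:directional}]
For $u\in\R$ and small $h\ne0$ the open interval between $u$ and $u+h$ does not meet $S$. The mean value theorem, \eqref{eq:side}, and the continuity of $\fa$ on $\R\setminus S$ therefore show for every $u\in\R$ that
\begin{equation}\label{eq:onesided}
\sA(u+h)=\sA(u)+\fa(u)h+o(|h|)\qquad\text{as }h\to0\text{ with }zh>0.
\end{equation}
Fix $(x,y)\in\supp\mu$ and write $\theta_n=\theta+t_nv_n$, $N^k_n=\cN^{k,\theta_n}_\sA(x)$, $N^k=\cN^{k,\theta}_\sA(x)$, and $J^k=J^{k,\theta}_{\sA,\fa}(x)$. We prove by induction on $k$ that
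\begin{equation}\label{eq:expansion}
N^k_n=N^k+t_nJ^kv+o(t_n).
\end{equation}
For $k=1$ this holds because $\cN^{1,\theta}_\sA(x)$ is linear in $\theta$. Assume \eqref{eq:expansion} for some $k<L$. Since $v\in B$, \eqref{eq:sign} shows that for large $n$ every component of $N^k_n-N^k$ has the sign $z$. Hence \eqref{eq:onesided} applies and gives
\[
\sA(N^k_n)=\sA(N^k)+t_n\diag\bigl(\fa(N^k)\bigr)J^kv+o(t_n).
\]
Multiply this by $\fw^{k+1,\theta_n}=\fw^{k+1,\theta}+t_n\fw^{k+1,v}+o(t_n)$ and add $\fb^{k+1,\theta_n}=\fb^{k+1,\theta}+t_n\fb^{k+1,v}+o(t_n)$. By \eqref{eq:N} and \eqref{eq:J} the result is \eqref{eq:expansion} for $k+1$. The case $k=L$, the differentiability of $H$, and \eqref{eq:g} now yield
\begin{equation}\label{eq:pointwise}
\lim_{n\to\infty}\frac{F_\sA(\theta_n,x,y)-F_\sA(\theta,x,y)}{t_n}=\langle g_{\sA,\fa}(\theta,x,y),v\rangle.
\end{equation}

It remains to integrate. If $\kappa=0$, then $\cL_\sA$ is a finite linear combination of the continuous functions $F_\sA(\cdot,x,y)$, and both assertions follow. If $\kappa=1$, then $\sA$ is Lipschitz continuous on bounded sets, by the mean value theorem between the points of $S$. This property is preserved by sums, products, and compositions, so the map $(\vartheta,x)\mapsto\cN^{L,\vartheta}_\sA(x)$ has it too. Given $r>0$, there is thus $R\ge\max\{1,r\}$ such that for all $x\in X$ the map $\vartheta\mapsto\cN^{L,\vartheta}_\sA(x)$ is bounded by $R$ and $R$-Lipschitz on $\{\|\vartheta\|\le r\}$. The mean value theorem for $H$ and \eqref{eq:growth} then give for all $\|\vartheta\|,\|\vartheta'\|\le r$ and $(x,y)\in\supp\mu$ that
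\[
|F_\sA(\vartheta,x,y)-F_\sA(\vartheta',x,y)|\le R\,\Phi_R(x,y)\,\|\vartheta-\vartheta'\|.
\]
Hence $\cL_\sA$ is continuous, and \eqref{eq:directional} follows from \eqref{eq:pointwise} by dominated convergence.
\end{proof}

\subsection{From directional derivatives to limiting Fr\'echet subgradients}

We use the following standard notions in the form of \cite[Definition~3.11]{DDJW} (cf.\ \cite[Definition~8.3]{RW}).

\begin{definition}\label{def:subgradient}
Let $f\in C(\R^d,\R)$, $\theta\in\R^d$. The set of Fr\'echet subgradients of $f$ at $\theta$ is
\[
(\cD f)(\theta)=\Bigl\{p\in\R^d\colon\liminf_{0\ne h\to0}\frac{f(\theta+h)-f(\theta)-\langle p,h\rangle}{\|h\|}\ge0\Bigr\},
\]
and the set of limiting Fr\'echet subgradients of $f$ at $\theta$ is
\[
(\mathbb Df)(\theta)=\textstyle\bigcap_{\varepsilon>0}\overline{\bigcup_{\|\vartheta-\theta\|<\varepsilon}(\cD f)(\vartheta)}.
\]
\end{definition}

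Item~(ii) of the next lemma is an instance of the known principle that subgradients of a directional derivative are limiting subgradients of the function (cf.\ \cite[Chapter~8]{RW}). We prove it directly.

\begin{lemma}\label{lem:penalty}
Let $f\in C(\R^d,\R)$, $\theta,p\in\R^d$, let $B\subseteq\R^d$ be a closed ball of positive radius, and assume for all sequences $0<t_n\to0$ and $B\ni v_n\to v$ that $t_n^{-1}(f(\theta+t_nv_n)-f(\theta))\to\langle p,v\rangle$. Then
\begin{enumerate}
\item it holds that $p=(\nabla f)(\theta)$ if $f$ is differentiable at $\theta$, and
\item it holds that $p\in(\mathbb Df)(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
If $f$ is differentiable at $\theta$, then the linear form $\langle(\nabla f)(\theta)-p,\cdot\,\rangle$ vanishes on $B$ and hence on $\R^d$. This proves item~(i).

For item~(ii) let
\[
q_n(v)=n\bigl(f(\theta+v/n)-f(\theta)\bigr)-\langle p,v\rangle.
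\]
Then $\max_B|q_n|\to0$, since otherwise a convergent subsequence of maximizers would contradict the assumption. Let $c$ be the center of $B$ and let $v_n$ minimize the continuous function $v\mapsto q_n(v)+\|v-c\|^2$ over $B$. Comparing $v_n$ with $c$ gives $\|v_n-c\|^2\le2\max_B|q_n|\to0$. So for large $n$ the point $v_n$ lies in the interior of $B$, and we may compare it with $v_n+nh$ for all sufficiently small $h\in\R^d$. With $\theta_n=\theta+v_n/n$ and after division by $n$, this comparison reads
\[
f(\theta_n+h)-f(\theta_n)\ge\langle p-2(v_n-c),h\rangle-n\|h\|^2.
\]
Thus $p-2(v_n-c)\in(\cD f)(\theta_n)$ for large $n$. As $\theta_n\to\theta$ and $v_n\to c$, item~(ii) follows.
\end{proof}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{setting} and let $z\in\{-1,1\}$ satisfy \eqref{eq:side}. Then
\begin{enumerate}
\item for every $A\in C^1(\R,\R)$ the function $\cL_A$ is continuously differentiable,
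\item there is exactly one $\cG\colon\R^d\to\R^d$ such that $\nabla\cL_{A_n}\to\cG$ pointwise for every admissible sequence $(A_n)_{n\in\N}$,
\item for every $\theta\in\R^d$ it holds that $\cG(\theta)\in(\mathbb D\cL_\sA)(\theta)$, and
\item for every $\theta\in\R^d$ at which $\cL_\sA$ is differentiable it holds that $\cG(\theta)=(\nabla\cL_\sA)(\theta)$; in particular, $\cG|_U=\nabla(\cL_\sA|_U)$ whenever $U\subseteq\R^d$ is open and $\cL_\sA|_U\in C^1(U,\R)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Items~(i) and~(ii) are contained in Proposition~\ref{prop:limit}. By Lemma~\ref{lem:ball} and Proposition~\ref{prop:directional}, for every $\theta\in\R^d$ the assumptions of Lemma~\ref{lem:penalty} hold with $f=\cL_\sA$ and $p=\cG(\theta)$. This proves items~(iii) and~(iv).
\end{proof}

Theorem~\ref{thm:intro} follows by taking $\kappa=1$. Indeed, if $\supp\mu$ is compact, then $X$ is bounded, every $F_A(\theta,\cdot)$ is integrable, and \eqref{eq:growth} holds with constant functions $\Phi_r$.

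The last two remarks explain how Theorem~\ref{thm:general} yields \cite[Theorem~3.14]{DDJW}. They concern the only two hypotheses in which the statements differ.

\begin{remark}[The growth condition]\label{rem:growth}
In \cite{DDJW} the left-hand side of \eqref{eq:growth} is assumed to be at most a constant multiple of $1+|H(u_0,y,\theta_0)|$, for any fixed $u_0$ and $\theta_0$. Take $u_0=0$ and $\theta_0=0$. Since $H(0,y,0)=F_\sA(0,x,y)$ is integrable, this implies \eqref{eq:growth} with $\Phi_r(x,y)=c_r(1+|H(0,y,0)|)$ for suitable constants $c_r$.

In the formula printed in \cite{DDJW}, one letter denotes both the first argument $u\in\R^{\ell_L}$ of $H$ and the input $x\in\R^{\ell_0}$. The two have to be read as independent variables, which is how the proofs there use the condition. If they were identified, then already item~(i) would fail. To see this, let $L=\ell_0=\ell_1=1$, let $H(u,y,\theta)=\cos(uy)$, and let $\mu$ be the product of the Dirac measure at $0$ and the standard Cauchy distribution. Then the left-hand side of \eqref{eq:growth} vanishes at $u=0$, but $\cL_A(\theta)=e^{-|\theta_2|}$.
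\end{remark}

\begin{remark}[Local boundedness of $\fa$]\label{rem:bounded}
In \cite[Theorem~3.14]{DDJW} the bound \eqref{eq:bounded} is imposed on the approximating sequences if $\supp\mu$ is infinite, and it is optional if $\supp\mu$ is finite. Our parameter $\kappa$ records whether it is imposed. If it is not, then Theorem~\ref{thm:general} makes no boundedness assumption on $\fa$.

If it is, then the local boundedness of $\fa$ is necessary. Indeed, \eqref{eq:eventually} and \eqref{eq:bounded} together imply that $\fa$ is locally bounded. For any other $\fa$ there is therefore no admissible sequence, and every function $\cG$ has the property in item~(ii), so that uniqueness fails. The hypothesis is stated in \cite[Theorem~2.15]{DDJW}, while in the proof of \cite[Theorem~3.14]{DDJW} it is inferred from \eqref{eq:side}. The example $\sA(u)=\sqrt{\max\{u,0\}}$ with $S=\{0\}$, $\fa(0)=0$, and $z=-1$ shows that it has to be assumed. Theorem~\ref{thm:general} thus covers every case of \cite[Theorems~1.1 and~3.14]{DDJW} in which those statements determine a function $\cG$.
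\end{remark}

\begin{thebibliography}{99}

\bibitem{BB}
L.~Baumg\"artner and F.~Bethke.
Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning.
arXiv:2407.09639 (2024).

\bibitem{CJRR}
P.~Cheridito, A.~Jentzen, A.~Riekert, and F.~Rossmannek.
A proof of convergence for gradient descent in the training of artificial neural networks for constant target functions.
\emph{J. Complexity} 72 (2022), 101646.

\bibitem{DDJW}
S.~Dereich, T.~Do, A.~Jentzen, and F.~Weber.
Mathematical analysis of the gradients in deep learning.
arXiv:2501.15646 (2025).

\bibitem{Griewank}
A.~Griewank.
On stable piecewise linearization and generalized algorithmic differentiation.
\emph{Optim. Methods Softw.} 28 (2013), 1139--1178.

\bibitem{HJPRS}
M.~Hutzenthaler, A.~Jentzen, K.~Pohl, A.~Riekert, and L.~Scarpa.
Convergence proof for stochastic gradient descent in the training of deep neural networks with ReLU activation for constant target functions.
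arXiv:2112.07369 (2021).

\bibitem{JR}
A.~Jentzen and A.~Riekert.
On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks.
\emph{J. Mach. Learn.} 1 (2022), 141--246. arXiv:2112.09684.

\bibitem{JR2}
A.~Jentzen and A.~Riekert.
Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks.
arXiv:2402.05155 (2024).

\bibitem{KB}
K.~A. Khan and P.~I. Barton.
Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function.
\emph{ACM Trans. Math. Software} 39, no.~4 (2013), 1--28.

\bibitem{LPA}
W.~Lee, S.~Park, and A.~Aiken.
On the correctness of automatic differentiation for neural networks with machine-representable parameters.
In \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202 (2023), 19094--19140.

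\bibitem{Nesterov}
Yu.~Nesterov.
Lexicographic differentiation of nonsmooth functions.
\emph{Math. Program.} 104 (2005), 669--700.

\bibitem{PCL}
S.~Park, S.~Chun, and W.~Lee.
What does automatic differentiation compute for neural networks?
In \emph{International Conference on Learning Representations} (2024).

\bibitem{RW}
R.~T. Rockafellar and R.~J-B Wets.
\emph{Variational Analysis}.
Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
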